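# Near-Optimal Set-Valued Policies under Omitted State Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The intervals of an uncertain Markov decision process often stand in for variables left out of the state. Song and Marrero (2026) certify that recommended actions lose little against the optimum of every fixed model within such intervals. We ask what becomes of this guarantee when the omitted variable changes over time. Worst-case values stay the same, but the loss depends on what the variable responds to. If it evolves on its own, verification is undecidable. This holds for a single choice between two actions, two uncertain probabilities in arbitrarily narrow intervals, and any positive rational discount factor below one. With one uncertain probability, a greedy rule instead produces the worst case. With repeated decisions, one uncertain reward suffices for undecidability, and approximating the loss is PSPACE-complete. Giving the omitted variable more freedom restores tractability. If it may respond to the observed states, the loss has a fully polynomial additive approximation scheme, which also gives a new certificate for fixed models. If it may respond to the actions as well, the loss equals the coupled bound of Song and Marrero.

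## 1. Introduction

Decision support based on a Markov decision process (MDP) can leave room for human judgment by recommending several actions at each state. Song and Marrero (2026) require such a set-valued policy to be near-optimal under every plausible model. Its loss is the largest gap between a model's optimal value and the value of the worst recommended choices in that same model. For interval uncertainty, they give an exact test of a loss limit and an inexpensive sufficient test, the coupled bound.

Their guarantee lets the decision maker change behavior over time, but it holds the model fixed. For worst-case values in interval MDPs, that assumption is known to be harmless. We ask whether it is harmless for loss, and what can still be certified without it.

### 1.1. Omitted Variables in Medical Decision Models

The sepsis experiment of Song and Marrero motivates the question. Its state omits diabetes status and current glucose category, and its intervals span the ten models obtained by fixing these variables. Diabetes status is constant during a hospital stay, but glucose is not. Other omitted variables, such as age or season, change regardless of what happens to the patient. A history of complications depends on the states visited, and drug tolerance depends on the actions taken. All of these mechanisms can produce the same intervals.

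### 1.2. Contributions

We classify omitted variables by what they respond to, and we analyze the loss in each class.

1. We prove that verification is undecidable for an exogenous variable, even with one binary decision, two uncertain probabilities, and a zero loss limit. With one uncertain probability, we give the worst case explicitly. At a fixed discount factor, computing the loss to a given number of bits takes polynomial time with one probability and is NP-hard with two.

2. We show that, with repeated decisions, one uncertain reward makes verification undecidable and approximation PSPACE-complete.

3. We characterize the loss for a variable that may respond to states, and we give an approximation scheme for it. This loss bounds the intractable exogenous and fixed-model losses, and it never exceeds the coupled bound.

4. We identify the coupled bound as the exact loss for a variable that may also respond to actions. It follows that the shared-advantage refinement of Song and Marrero never improves that bound.

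### 1.3. Organization of the Paper

Section 2 discusses earlier work. Section 3 defines the classes of omitted variables, Section 4 states the results, and Section 5 discusses their limitations. All proofs appear in the electronic companion at the end of the paper.

## 2. Related Literature

### 2.1. Robust Control

Givan et al. (2000) motivate interval MDPs by state aggregation. Iyengar (2005) and Nilim and El Ghaoui (2005) show that fixed and time-varying models give the same discounted robust values under rectangular uncertainty. Loss compares two policies in a common model, so their argument does not apply to it.

### 2.2. Model-Relative Regret

For fixed rectangular models, Song and Marrero (2026) and Engelen et al. (2026) prove that verification is coNP-hard and decide it in the theory of the reals. Engelen et al. also prove hardness for sums of square roots. Rigter et al. (2021) let an adversary switch parameters in order to optimize fixed-model regret by dynamic programming. Our benchmark is the optimal policy of the changing system itself.

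Hunter et al. (2016) provide the closest precedent. They minimize regret in discounted games without chance moves, against memoryless, oblivious, and unrestricted adversaries. For oblivious adversaries, they prove PSPACE-completeness of a gap problem and relate the exact problem to open questions about automata. Their unrestricted adversary helps one strategy and hurts the other once the two diverge, and Proposition 1 is a stochastic version of that argument. Our hardness results concern the verification of one given policy.

### 2.3. Automata and Partial Observation

Madani et al. (2003) derive undecidability of unobserved planning from probabilistic automata. In an automaton, one letter controls every transition row. Interval uncertainty has no such link between rows, so our reductions must create it from one or two uncertain numbers.

We borrow several devices. Representing a signed number by two states is standard and appears in the Max-Cut reduction of Song and Marrero. Simulating a network by one unit with delays follows Stelzer et al. (2021). Tracking two weights is the usual belief recursion for two hypotheses, which Song and Marrero use to bound loss from below on two listed models. Our weights belong to two policies and give an upper bound over all models.

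## 3. Problem Setting

### 3.1. Interval Models and Set-Valued Policies

The state space $\mathcal S$ has $n$ states, with finite action sets $\mathcal A(s)$. The discount factor satisfies $0<\gamma<1$, and $H=1/(1-\gamma)$. A model $M$ has rewards $r_M(s,a)\in[\underline r_{sa},\overline r_{sa}]$ and rows $P_M(\cdot\mid s,a)\in\mathcal P_{sa}$. Each $\mathcal P_{sa}$ is a nonempty intersection of a box with the probability simplex. The uncertainty set $\mathcal U$ contains all combinations of these choices. Computational inputs are rational.

A set-valued policy assigns a nonempty menu $\Pi(s)\subseteq\mathcal A(s)$ to each state. A policy is *compliant* if it chooses from the menus. We write $V_M^\star$ for the optimal value and $W_M^\Pi$ for the smallest compliant value.

An *uncertain probability* is a row in which mass can shift between two successors, with its other entries known. In a *one-decision model*, only the initial state $s_0$ has several actions. Its rewards and rows are known, and no transition enters it.

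Put $\phi^+_{sa}(v)=\max_{p\in\mathcal P_{sa}}p^\top v$, and let $\phi^-_{sa}$ be the corresponding minimum. Put $G^+_{sa}=\overline r_{sa}+\gamma\phi^+_{sa}$ and $G^-_{sa}=\underline r_{sa}+\gamma\phi^-_{sa}$. The value envelopes are the solutions of

$$V^\pm(s)=\max_{a\in\mathcal A(s)}G^\pm_{sa}(V^\pm),\qquad W^-_\Pi(s)=\min_{a\in\Pi(s)}G^-_{sa}(W^-_\Pi).$$

The coupled bound $g^\Pi$ is the fixed point of

$$(\mathcal H_\Pi g)(s)=\max_{a'\in\mathcal A(s),\,a\in\Pi(s)}\begin{cases}\gamma\phi^+_{sa}(g),&a'=a,\\ G^+_{sa'}(V^+)-G^-_{sa}(W^-_\Pi),&a'\ne a.\end{cases}$$

### 3.2. Completions and Performance Loss

**Definition 1 (Completion).** A completion consists of a finite set $Z$, a model $M_z\in\mathcal U$ for each $z\in Z$, and a probability kernel $K$. It defines an MDP on $\mathcal S\times Z$. Action $a$ at $(s,z)$ earns $r_{M_z}(s,a)$ and leads to $(j,z')$ with probability

$$P_{M_z}(j\mid s,a)\,K(z'\mid z,s,a,j).$$

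The completion is *fixed* if $z'=z$ always, *exogenous* if $K$ depends only on $z$, and *state-driven* if $K$ does not depend on $a$. An arbitrary completion is *unrestricted*.

The menu at $(s,z)$ is $\Pi(s)$. Let $\widetilde V$ and $\widetilde W$ be the optimal and smallest compliant values of a completion. The loss of a class at $s$ is the supremum of $\widetilde V(s,z)-\widetilde W(s,z)$ over its completions and over $z$. The classes are nested, so

$$\mathcal L^{\rm fix}(\Pi)\le\mathcal L^{\rm ex}(\Pi)\le\mathcal L^{\rm st}(\Pi)\le\mathcal L^{\rm un}(\Pi).$$

The first term is the loss of Song and Marrero.

Each inequality can separate zero from a positive number. Let state $c$ pay an uncertain reward in $[0,1]$ and then enter a sink, with all other rewards zero. Recommend action $a$ over $a'$ at $s_0$.

- Suppose $a$ enters $c$ with probability $\gamma$ and otherwise enters the sink, while $a'$ enters $c$ surely after one extra step. Then $\mathcal L^{\rm fix}_{s_0}=0$ and $\mathcal L^{\rm ex}_{s_0}=\gamma^2$.
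- Suppose the actions enter $c$ in two steps through different states. Then $\mathcal L^{\rm ex}_{s_0}=0$ and $\mathcal L^{\rm st}_{s_0}=\gamma^2$.
- Suppose both enter $c$ directly. Then $\mathcal L^{\rm st}_{s_0}=0$ and $\mathcal L^{\rm un}_{s_0}=\gamma$.

## 4. Solution Methods and Theoretical Analysis

### 4.1. Exogenous Variables and a Single Decision

The exogenous loss is the worst loss over sequences of models, one for each epoch (Lemma EC.1). We begin with a case in which the worst sequence can be found without looking ahead.

Consider a one-decision model with known rewards and one uncertain probability, at state $c$. Let $r$ be the reward vector on $\mathcal S\setminus\{s_0\}$. Let $P^x$ be the transition matrix on these states when row $c$ equals $(1-x)p^0+xp^1$, where $p^0,p^1$ are its extreme rows. Label them so that $(p^1-p^0)^\top(I-\gamma P^0)^{-1}r\ge0$. For two actions $a',a$ at $s_0$, define row vectors by

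$$\mu_1=\gamma\bigl(P(\cdot\mid s_0,a')-P(\cdot\mid s_0,a)\bigr)^\top,\qquad x_t=\mathbf 1\{\mu_t(c)>0\},\qquad \mu_{t+1}=\gamma\mu_tP^{x_t}.$$

**Theorem 1 (One uncertain probability).** *In this setting,*

$$\mathcal L^{\rm ex}_{s_0}(\Pi)=\max_{a'\in\mathcal A(s_0),\,a\in\Pi(s_0)}\Bigl\{r(s_0,a')-r(s_0,a)+\sum_{t\ge1}\mu_tr\Bigr\}.$$

*The loss can be computed within $\varepsilon$ in time polynomial in the input size, $H$, and $\log(1/\varepsilon)$.*

The worst sequence uses the better row exactly when $a'$ is more likely than $a$ to have led to $c$. The proof shows that the better row never changes, whatever the future sequence may be. A second uncertain probability can remove this property.

**Theorem 2 (Two uncertain probabilities).** *Fix a rational $\gamma\in(0,1)$ and a rational subinterval of $[0,1]$ of positive length. Consider one-decision models with two actions at $s_0$, known rewards, singleton menus, and two uncertain probabilities that each range over this interval.*

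*(i) It is undecidable whether $\mathcal L^{\rm ex}(\Pi)=0$. This holds on a family of models that differ only in the two transition rows at $s_0$.*

*(ii) Computing $\mathcal L^{\rm ex}_{s_0}(\Pi)$ within $2^{-k}$, with $k$ given in unary, is NP-hard.*

Part (i) concerns whether one treatment is always at least as good as another when a single fixed interval Markov chain describes everything afterward. Every violation is revealed by finitely many epochs, so the unsafe instances can be enumerated. The safe instances therefore cannot. Any sound certification algorithm leaves some of them uncertified, however long it runs.

### 4.2. Exogenous Variables and Repeated Decisions

When the optimal policy can react to the omitted variable, even less uncertainty suffices.

**Theorem 3 (One uncertain reward).**

*(i) For every fixed rational $\gamma\in(0,1)$, it is undecidable whether $\max_s\mathcal L^{\rm ex}_s(\Pi)\le\delta$, even with 63 states.*

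*(ii) With $\gamma,\delta,\varepsilon$ given in binary, distinguishing $\max_s\mathcal L^{\rm ex}_s(\Pi)\le\delta$ from $\max_s\mathcal L^{\rm ex}_s(\Pi)\ge\delta+\varepsilon$ is PSPACE-complete. It is NP-hard when rewards lie in $[0,1]$ and $H$ and $1/\varepsilon$ are polynomially bounded.*

*All hardness statements hold with known transitions, one uncertain reward, and singleton menus.*

In the reduction, the uncertain reward tells the optimal policy which letter of an automaton to play. Part (ii) shows that the difficulty persists when there is a margin around the loss limit.

### 4.3. A Certificate for State-Driven Variables

A state-driven variable can treat each successor state separately. The past then matters only through the probabilities with which the optimal and compliant policies produce the observed state path. For weights $\alpha,\beta\ge0$, define

$$F_s(\alpha,\beta)=\sup\bigl\{\alpha\widetilde V(s,z)-\beta\widetilde W(s,z)\bigr\}$$

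over state-driven completions and over $z$. Thus $\mathcal L^{\rm st}_s(\Pi)=F_s(1,1)$.

**Theorem 4 (State-driven loss).**

*(i) Among positively homogeneous functions bounded on $\alpha+\beta=1$, $F$ is the unique solution of*

$$F_s(\alpha,\beta)=\max_{\substack{M\in\mathcal U\\ a'\in\mathcal A(s),\,a\in\Pi(s)}}\Bigl\{\alpha r_M(s,a')-\beta r_M(s,a)+\gamma\sum_jF_j\bigl(\alpha P_M(j\mid s,a'),\,\beta P_M(j\mid s,a)\bigr)\Bigr\}.\tag{1}$$

*(ii) For rewards in $[0,1]$, a vector between $\mathcal L^{\rm st}(\Pi)$ and $\mathcal L^{\rm st}(\Pi)+\varepsilon\mathbf 1$ can be computed in time polynomial in the input size, $H$, and $1/\varepsilon$.*

*(iii) Computing $\mathcal L^{\rm st}(\Pi)$ exactly is #P-hard, even with known transitions.*

The vector in part (ii) also bounds the fixed and exogenous losses. Unlike the coupled bound, it cancels uncertainty at successors that different actions share. For a one-state model, (1) gives the fixed-model loss exactly. It therefore certifies the 18 one-state instances in which Song and Marrero report a zero-loss policy that their coupled test rejects.

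### 4.4. Unrestricted Variables and the Coupled Bound

The shared-advantage refinement of Song and Marrero is the fixed point of $\min\{\mathcal H_\Pi,\mathcal D_\Pi\}$, where

$$(\mathcal D_\Pi g)(s)=\max_{a\in\Pi(s)}\Bigl\{\max\{0,V^+(s)-G^-_{sa}(V^-)\}+\gamma\phi^+_{sa}(g)\Bigr\}.$$

**Proposition 1 (Exactness of the coupled bound).** *We have $\mathcal L^{\rm un}(\Pi)=g^\Pi$, and one completion with $|Z|=3$ attains this loss at every state. The shared-advantage refinement also equals $g^\Pi$.*

Policies certified by the coupled bound are therefore safe under every omitted variable consistent with the intervals. No smaller bound has this property.

## 5. Discussion and Conclusions

Intervals determine worst-case values, but they do not determine worst-case loss. The loss also depends on how the variables behind the intervals evolve, and its difficulty is not monotone in their freedom. The exogenous case is undecidable, although it lies between the decidable fixed case and the efficiently approximable state-driven case.

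The undecidability results use exact equality with the loss limit, since any positive margin can be resolved by examining enough epochs. We do not know whether exact verification is decidable in the settings of Theorems 1 and 4. Our approximation scheme has a high polynomial degree, and we have not tested it numerically.

# Electronic Companion

We use fixed-point comparison throughout. If $T$ is a monotone contraction with fixed point $x^\star$, then $x\le Tx$ implies $x\le x^\star$, and $x\ge Tx$ implies $x\ge x^\star$. A *sink* is an absorbing state with reward zero. Unspecified rewards are zero.

## Appendix A: Model Sequences and Word Problems

For a sequence $M_0,M_1,\ldots$ in $\mathcal U$, let $V_t$ and $W_t$ be the optimal and smallest compliant values from epoch $t$, when epoch $t$ uses $M_t$. They are the unique bounded solutions of the time-dependent Bellman equations. By discounting, they are continuous in the sequence for the product topology.

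**Lemma EC.1 (Model sequences).** *$\mathcal L^{\rm ex}_s(\Pi)$ is the supremum of $V_0(s)-W_0(s)$ over all sequences. Sequences of vertices of $\mathcal U$ suffice.*

*Proof.* Take an exogenous completion and evaluate $V_0$ on the random sequence $(M_{z_t})$. The expectation of a maximum is at least the maximum of the expectations. Hence $\mathbb E[V_0(s)\mid z_0=z]$ is a supersolution of the completion's optimal Bellman equation, and it is at least $\widetilde V(s,z)$. Likewise $\mathbb E[W_0(s)\mid z_0=z]\le\widetilde W(s,z)$. This bounds the loss by the supremum.

Conversely, the clock $z\mapsto\min\{z+1,T\}$ gives an exogenous completion that follows any prescribed sequence through epoch $T$. Let $T\to\infty$.

Finally, fix Markov policies attaining $V_0(s)$ and $W_0(s)$. The difference of their values is affine in each $M_t$. Replace the models by vertices one at a time without decreasing this difference, and use continuity. $\square$

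A *word problem* consists of stochastic $d\times d$ matrices $A_0,A_1$, a distribution $\nu$, and a vector $f\in[-1,1]^d$. For an infinite binary word $w$ and $0<\lambda<1$, put

$$\Phi_\lambda(w)=\sum_{k\ge0}\lambda^k\nu^\top A_{w_1}\cdots A_{w_k}f,\qquad \operatorname{val}_\lambda=\sup_w\Phi_\lambda(w).$$

**Lemma EC.2 (Stopping automata).** *Take a probabilistic automaton with $d_0$ states, two letters, and a cutpoint $\tau\in[0,1]$. Write $\operatorname{acc}(o)$ for the acceptance probability of a finite word $o$. In polynomial time, one can construct a word problem with $d=2d_0+3$ such that, for every $\lambda$,*

$$\operatorname{val}_\lambda=\max\Bigl\{0,\ \sup_o\lambda^{2|o|+1}\bigl(\operatorname{acc}(o)-\tau\bigr)\Bigr\}.$$

*Only $\nu$ depends on the automaton's initial distribution.*

*Proof.* Give each state a control copy and a reading copy, and start on the control copies. At a reading copy, the current bit acts as an input letter and leads back to the control copies. At a control copy, bit 0 leads to the reading copy. Bit 1 leads to a new state with payoff $1-\tau$ if the current state is accepting, and to a new state with payoff $-\tau$ otherwise. Both new states lead to a sink, and all other payoffs are zero. Stopping after $o$ gives the displayed term, and never stopping gives zero. $\square$

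We apply the lemma to two kinds of automata.

**(a)** By Rote (2024, Theorem 1(d)), there are two fixed rational stochastic $28\times28$ matrices and one accepting state for which the following is undecidable: given a rational initial distribution, does some word have acceptance probability above $1/28$? Thus $\operatorname{val}_\lambda>0$ is undecidable with $d=59$ and with $\nu$ as the only input.

**(b)** Given $m$ deterministic automata on two letters, start in a uniformly chosen one and set $\tau=1-1/m$. If they accept no common word, then $\operatorname{val}_\lambda=0$. If they accept a common word of length less than $T$, then $\operatorname{val}_\lambda\ge\lambda^{2T-1}/m$. Deciding whether a common word exists is PSPACE-complete (Kozen 1977), and $T$ may be the product of the state counts. Automata that each check one clause of a CNF formula give NP-hardness, with $T$ one more than the number of variables.

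## Appendix B: Proofs for Exogenous Variables

### B.1. One uncertain probability

*Proof of Theorem 1.* We first show that the better row never changes, and then compare any sequence with the greedy one.

*The sign of the gap.* Take any $x_t\in[0,1]$, with values $V_t=r+\gamma P^{x_t}V_{t+1}$. Put

$$v_t=V_t(c),\qquad y_t=\gamma(p^1-p^0)^\top V_{t+1}.$$

We claim that $y_t\ge0$ for all $t$.

Suppose the chain leaves $c$ by row $p^i$. Let $b_i$ be its expected discounted reward before its first return to $c$, including the initial reward. Let $h^i_k$ be $\gamma^k$ times the probability that this return takes $k$ steps. Neither quantity depends on the epoch, because only row $c$ varies.

Write $(h*v)_t=\sum_{k\ge1}h_kv_{t+k}$ and $T_iv=b_i+h^i*v$. Conditioning on the first return gives $y=T_1v-T_0v$ and

$$v=T_0v+xy=T_1v-(1-x)y,$$

where products of sequences are termwise. Substitute the first expression for $v$ into $T_1v$ and the second into $T_0v$. Convolutions commute, so $T_1T_0v-T_0T_1v$ is a constant $\kappa$ that does not depend on $v$. We obtain

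$$y_t=\kappa+\sum_{k\ge1}\bigl(x_{t+k}h^1_k+(1-x_{t+k})h^0_k\bigr)y_{t+k}.\tag{EC.1}$$

For $x\equiv0$, the sequence $y$ is a constant $\bar y$, which is nonnegative by our labeling. Hence $\kappa=(1-\sum_kh^0_k)\bar y\ge0$. If $x$ is eventually zero, then $y_t=\bar y$ for large $t$, and backward induction in (EC.1) gives $y_t\ge0$ for all $t$. Continuity extends the claim to every sequence.

*Comparison.* Let $x$ be the greedy sequence for $(a',a)$. Let $x'$ be any other sequence, with values $V'_t$ and gaps $y'_t$. With $\mathbf e_c$ the unit vector at $c$,

$$V_t-V'_t=\gamma P^{x_t}(V_{t+1}-V'_{t+1})+(x_t-x'_t)y'_t\,\mathbf e_c.$$

Multiplying by $\mu_t$ and telescoping gives

$$\mu_1(V_1-V_1')=\sum_{t\ge1}\mu_t(c)(x_t-x'_t)y'_t.$$

Every term is nonnegative. Thus $x$ maximizes $\mu_1V_1$, and the maximum is $\sum_t\mu_tr$. Lemma EC.1 gives the formula.

Since $\|\mu_t\|_1\le2\gamma^t$, the terms after epoch $T$ sum to at most $2\gamma^TH\|r\|_\infty$ in absolute value. The first $T$ terms can be computed exactly, with bit lengths growing linearly in $T$. $\square$

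### B.2. Two uncertain probabilities

*Proof of Theorem 2.* We encode a word problem in a layered system, fold that system into one scalar recursion, and realize the recursion by a Markov chain.

Let the interval be $[p_-,p_-+\ell]$. For a word problem of dimension $d$, set

$$D=4d+2,\quad \psi(j)=4Dj^2+j,\quad L=2\psi(2D),\quad \omega=\frac\gamma2,\quad \eta=\frac{\ell\,\omega^{2L}}{32D}.$$

In particular, $\eta\le1/(64d)$ and $\eta\le\omega^L$.

*Step 1, a layered system.* There are $4d$ data nodes $(b,q,\pm)$, with $b\in\{0,1\}$ and $1\le q\le d$, and two test nodes $+$ and $-$. For $u\in\mathbb R^D$, define the linear maps

$$m_b(u)=\frac1{2d}\sum_q(u_{b,q,+}+u_{b,q,-}),$$

$$X(u)_q=f_q\bigl(m_0(u)+m_1(u)\bigr)+\frac12\sum_b(u_{b,q,+}-u_{b,q,-}),$$

$$(Bu)_{b,q,\pm}=\pm\bigl(A_bX(u)\bigr)_q,\qquad (Bu)_\pm=\pm\bigl(m_0(u)-m_1(u)\bigr).$$

Both $X$ and $B$ have operator norm at most 4 in the sup norm. Let $e_v$ be 1 at data nodes and 0 at test nodes. Given inputs $x^i_v\in[0,1]$ for layers $i\ge0$, the system

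$$u^i_v=x^i_v\bigl(e_v+\eta(Bu^{i+1})_v\bigr)\tag{EC.2}$$

has a unique bounded solution, and $\|u^i\|_\infty\le2$. Define

$$J_0=\nu^\top X(u^1)+40d\sum_{i\ge0}\omega^{iL}\Bigl(\frac{u^i_++u^i_-}{\eta}-1\Bigr).$$

We claim that $\sup J_0=\operatorname{val}_\eta$. The function $J_0$ is continuous and affine in each input, so binary inputs suffice. Test nodes influence no other node. Setting them optimally gives

$$(u^i_++u^i_-)/\eta=|m_0(u^{i+1})-m_1(u^{i+1})|.$$

Call a layer $i\ge1$ *consistent with $b$* if its data inputs equal 1 exactly at the nodes with first index $b$. In that case, whatever later layers do,

$$m_b(u^i)=1,\qquad m_{1-b}(u^i)=0,\qquad X(u^i)=f+\eta A_bX(u^{i+1}).$$

In an inconsistent layer, the numbers of active nodes for the two letters differ by at most $2d-1$. Each active data node is within $8\eta$ of 1. Hence

$$|m_0(u^i)-m_1(u^i)|\le1-\frac1{2d}+16\eta\le1-\frac1{4d}.$$

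So every term of the series in $J_0$ is nonpositive.

If all layers $i\ge1$ are consistent and spell $w$, then $J_0=\Phi_\eta(w)$. Otherwise, let $i$ be the first inconsistent layer, and let $w$ extend the letters before it. We have $\|X(u^i)\|_\infty\le8$, and the corresponding tail vector for $w$ has norm at most $1/(1-\eta)\le2$. Therefore

$$\nu^\top X(u^1)\le\Phi_\eta(w)+10\eta^{i-1}.$$

Layer $i$ contributes at most $-10\omega^{(i-1)L}\le-10\eta^{i-1}$ to $J_0$ through the series. Hence $J_0\le\Phi_\eta(w)$, which proves the claim.

*Step 2, one node per epoch.* Number the nodes $1,\ldots,D$. Assign node $v$ of layer $i$ to epoch

$$t(i,v)=iL+\psi\bigl(v+D\,(i\bmod2)\bigr),$$

and call the other epochs $t\ge0$ *idle*. The offsets lie in $[1,L/2]$, so the difference of two assigned epochs determines the difference of their layers.

For distinct $j,j'\in\{1,\ldots,2D\}$, the number $\psi(j')-\psi(j)$ determines $j'-j$ by its residue modulo $4D$. It then determines $j'+j$. Thus $t(i+1,v')-t(i,v)$ determines $v$ and $v'$.

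We may therefore set $h_k=\eta B_{vv'}$ when $k=t(i+1,v')-t(i,v)$ for some $i$, and $h_k=0$ otherwise. Nonzero coefficients have $2\le k\le2L$, and

$$\sum_k|h_k|\omega^{-k}\le8D\eta\,\omega^{-2L}=\ell/4.\tag{EC.3}$$

For inputs $x_t,\theta_t\in[0,1]$, consider

$$u_t=x_t\bigl(\theta_t+(h*u)_t\bigr),\qquad t\ge0.\tag{EC.4}$$

Its unique bounded solution has $|u_t|\le2$ and $|(h*u)_t|\le1/2$. Let $e_t$ be 0 at the epochs of test nodes and 1 elsewhere. Call the inputs *regular* if $\theta=e$ and $x_t=0$ at idle epochs. For regular inputs, (EC.4) is (EC.2) with $u^i_v=u_{t(i,v)}$.

*Step 3, forcing regular inputs.* Use the same identification to define $J_0$ for all inputs of (EC.4). It is affine in $u$. The coefficient of $u_t$ has absolute value at most $C\omega^t$, where $C=40d\,\omega^{-2L}/\eta$. Write $\|z\|_\omega=\sum_t\omega^t|z_t|$ and set

$$E=\sum_{t\text{ idle}}\omega^tu_t+2\|\theta-e\|_\omega,\qquad J=J_0-8CE.$$

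Given $(x,\theta)$, obtain $x'$ by setting the idle inputs to zero. Let $u'$ be the solution for the regular inputs $(x',e)$. Subtracting the two recursions and using (EC.3) gives

$$\|u-u'\|_\omega\le2\|x-x'\|_\omega+\|\theta-e\|_\omega+\tfrac14\|u-u'\|_\omega.$$

At an idle epoch, $u_t\ge x_t/2-|\theta_t-e_t|$. Consequently,

$$E\ge\tfrac12\|x-x'\|_\omega+\|\theta-e\|_\omega\ge\tfrac18\|u-u'\|_\omega.$$

It follows that $J(x,\theta)\le J_0(x',e)=J(x',e)$. Hence $\sup J=\operatorname{val}_\eta$.

Since $e_t\in\{0,1\}$, the term $|\theta_t-e_t|$ is affine in $\theta_t$. We can therefore write

$$J=c^\circ+\sum_{t\ge0}\omega^t(a_tu_t+b_t\theta_t),$$

with rational coefficients that have period $2L$ from epoch $2L$ on. Only the $a_t$ depend on $\nu$, and they do so affinely.

*Step 4, the Markov chain.* Number the epochs so that the decision occurs at epoch $-2$. A *signal* $Y$ is a pair of one-action states $Y^+,Y^-$, and its value is $Y_t=V_t(Y^+)-V_t(Y^-)$. We can impose three kinds of equations.

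- **Constant.** To obtain $Y_t=1$, give $Y^+$ reward 1 and send both states to the sink.
- **Linear.** To obtain $Y_t=\gamma\sum_S\kappa_SS_{t+1}$ with $\sum_S|\kappa_S|\le1$, let $Y^\pm$ move with probability $|\kappa_S|$ to $S^\pm$ if $\kappa_S>0$, and to $S^\mp$ if $\kappa_S<0$. The remaining mass goes to the sink.
- **Product.** To obtain $Y_t=\gamma\ell\,\xi_tS_{t+1}$ for arbitrary $\xi_t\in[0,1]$, let $Y^+$ move to $S^+$ with the uncertain probability $p_-+\ell\xi_t$, and otherwise to $S^-$. Let $Y^-$ do the same with the known probability $p_-$.

Repeated linear equations give delayed signals $S^{(k)}_t=\gamma^kS_{t+k}$. We use the product equation exactly twice, first on the constant signal, to impose

$$\Theta_t=\gamma\ell\,\theta_{t-2},\qquad U_t=\gamma\ell\,x_tY_{t+1},\qquad Y_t=\gamma\Bigl(\tfrac12\Theta_{t+1}+\sum_k\frac{h_k}{\ell\gamma^k}U^{(k-2)}_{t+1}\Bigr).$$

The last equation is admissible by (EC.3). Substitution gives

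$$U_t=x_t\bigl(\tfrac12\gamma^3\ell^2\theta_t+(h*U)_t\bigr).$$

Thus $U_t=\tfrac12\gamma^3\ell^2u_t$ and $\Theta^{(2)}_t=\gamma^3\ell\,\theta_t$ for $t\ge0$.

Add a readout loop of signals $R^0,\ldots,R^{4L-1}$, with $R^{4L}=R^{2L}$, satisfying

$$R^j_{t-1}=\gamma\bigl(\tfrac12R^{j+1}_t+\zeta(a_ju_t+b_j\theta_t)\bigr).$$

For a small enough rational $\zeta>0$, these are admissible linear equations in $R^{j+1}$, $U$, and $\Theta^{(2)}$. Unrolling them gives $R^0_{-1}=\gamma\zeta(J-c^\circ)$.

At $s_0$, action $a'$ earns $\gamma^2\zeta c^\circ$ and enters the positive state of $R^0$. The recommended action $a$ enters its negative state. The action values differ by $\gamma^2\zeta J$. By Lemma EC.1,

$$\mathcal L^{\rm ex}_{s_0}(\Pi)=\gamma^2\zeta\max\{0,\operatorname{val}_\eta\},$$

and all other states have loss zero.

*Part (i).* Use the word problems in (a). Build one readout loop for each unit vector $\nu=\mathbf e_q$, with a common $\zeta$. Let both actions enter loop $q$ with probability $\nu_q$. Since $J$ is affine in $\nu$, the loss is unchanged. Only the two rows at $s_0$ now depend on the input.

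*Part (ii).* Use the clause automata in (b). We have $L=O(d^3)$, so the model has polynomial size, and $\eta$ and $\zeta$ have polynomially many bits. The loss is zero for an unsatisfiable formula. For a satisfiable formula, it is at least $\gamma^2\zeta\eta^{2T-1}/m$. Polynomially many bits distinguish the two cases. $\square$

### B.3. One uncertain reward

*Proof of Theorem 3.* We make the optimal policy spell a word, and we use the recommended action to cancel the reward it collects for doing so.

*Construction.* Take a word problem from Lemma EC.2, and put $\lambda=\gamma^2$ and $\Lambda=2H$. Use its $d$ states together with $s_0$, a reference state $s_1$, a meter state, and a new sink.

- The meter has a reward in $[-R,R]$, where $R=\Lambda/(\gamma(1-\gamma))$, and leads to the sink.
- At state $q$, action $b\in\{0,1\}$ earns $f_q$. With probability $\gamma$, it follows row $q$ of $A_b$. Otherwise it enters the meter if $b=1$ and the sink if $b=0$. We recommend action 0.
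- State $s_1$ stays put with probability $\gamma$. It enters the meter and the sink with probability $(1-\gamma)/2$ each.
- At $s_0$, action $a'$ earns $r_0=2(\Lambda+1)H$ and draws the next state from $\nu$. The recommended action enters $s_1$.

*The loss.* By Lemma EC.1, we may write the meter reward at epoch $t+1$ as $R(2w_t-1)$ with $w_t\in\{0,1\}$. The Bellman equation is then

$$V_t(q)=f_q+\max_b\bigl\{b\Lambda(2w_t-1)+\lambda(A_bV_{t+1})_q\bigr\}.$$

Let $X_t$ be the bounded solution of $X_t=f+\lambda A_{w_t}X_{t+1}$, so that $\|X_t\|_\infty\le H$. Substitute

$$V_t=X_t+\Lambda\sum_{k\ge0}\lambda^kw_{t+k}\mathbf 1.$$

Action $w_t$ then beats the other action by at least $\Lambda-2\lambda H>0$, so this is the solution. Also,

$$V_t(s_1)=\Lambda\sum_{k\ge0}\lambda^k\bigl(w_{t+k}-\tfrac12\bigr).$$

The action values at $s_0$ therefore differ by $\delta+\gamma\Phi_\lambda(w)$, where $\delta=r_0+\gamma\Lambda/(2(1-\lambda))$.

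Every policy's value at a state $q$ has absolute value at most $(\Lambda+1)H$. Thus the loss away from $s_0$ is at most $r_0\le\delta$. Since $\operatorname{val}_\lambda\ge0$,

$$\max_s\mathcal L^{\rm ex}_s(\Pi)=\delta+\gamma\operatorname{val}_\lambda.$$

*Hardness.* The problems in (a) give part (i), with $59+4$ states. For those in (b), take $\gamma=1-1/(8T)$. Then $\gamma\operatorname{val}_\lambda$ is either zero or at least $\gamma^{4T}/m\ge1/(2m)$. This proves PSPACE-hardness.

For clause automata, $H=8T$ is polynomially bounded. Mapping all rewards affinely into $[0,1]$ divides the gap by $O(H^2)$, which proves the NP-hardness statement.

*Membership.* Scale the rewards into $[0,1]$, adjusting $\delta$ and $\varepsilon$. Choose $T$, with polynomially many bits, so that $2\gamma^TH\le\varepsilon/4$. Guess vertex models $M_{T-1},\ldots,M_0$ one at a time. Update both value vectors backward from zero, with rounding error at most $\varepsilon/(16H)$ per step.

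The computed difference is within $3\varepsilon/8$ of the true difference for any continuation of the sequence. Accept if it exceeds $\delta+\varepsilon/2$ at some state. This uses polynomial space and is correct by Lemma EC.1. Savitch's theorem removes the nondeterminism. $\square$

## Appendix C: Proofs for State-Driven and Unrestricted Variables

### C.1. State-driven loss

*Proof of Theorem 4.* We prove both inequalities in (1), discretize the equation, and then reduce from total variation distance.

*Part (i).* As a supremum of linear functions with bounded coefficients, $F_s$ is homogeneous and Lipschitz. In particular, the maximum in (1) is attained.

Take a state-driven completion and a state $(s,z)$. Let $a'$ be optimal there and let $a$ be a worst compliant action. Write $r',r$ for their rewards and $p',p$ for their rows in $M_z$. Both actions use the same kernel $K$, so

$$\alpha\widetilde V(s,z)-\beta\widetilde W(s,z)=\alpha r'-\beta r+\gamma\sum_{j,z'}K(z'\mid z,s,j)\bigl[\alpha p'_j\widetilde V(j,z')-\beta p_j\widetilde W(j,z')\bigr].$$

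The bracket is at most $F_j(\alpha p'_j,\beta p_j)$. Hence $F_s$ is at most the right side of (1).

Conversely, fix $M,a',a$ and $\varepsilon>0$. For each $j$, choose a state-driven completion and a value $z_j$ that come within $\varepsilon$ of $F_j(\alpha p'_j,\beta p_j)$. Take the disjoint union of these completions. Add a value $z^\circ$ that uses $M$ and changes to $z_j$ when the successor is $j$.

This completion is state-driven. Using $a'$ and $a$ at $(s,z^\circ)$ gives the reverse inequality up to $\varepsilon$.

For uniqueness, read the maximum as a supremum. The weights in the sum in (1) total $\alpha+\beta$. The right side is therefore a $\gamma$-contraction for the sup norm on $\alpha+\beta=1$.

*Part (ii).* All values lie in $[0,H]$, so

$$|F_s(\alpha,\beta)-F_s(\alpha',\beta')|\le H\bigl(|\alpha-\alpha'|+|\beta-\beta'|\bigr).\tag{EC.5}$$

Fix an even integer $N$, and let $u^\star_s(i)=F_s(i/N,1-i/N)$ for $0\le i\le N$. Extend any such table $u$ by

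$$\widehat u_s(\alpha,\beta)=(\alpha+\beta)\,u_s\bigl(\lfloor N\alpha/(\alpha+\beta)\rfloor\bigr),$$

with value zero at the origin. By (EC.5), the extension of $u^\star$ is within $2H(\alpha+\beta)/N$ of $F$.

For a row with bounds $\underline p,\overline p$, a *grid vector* has entries $\underline p_j+k_j/N\le\overline p_j$, with integers $k_j\ge0$, and total mass in $[1-n/N,1]$. Every admissible row rounds down to a grid vector. Every grid vector can be raised to an admissible row. In both cases the $\ell_1$ change is at most $n/N$.

Update a table by evaluating the right side of (1) at $(i/N,1-i/N)$, with $\widehat u$ in place of $F$ and grid vectors in place of rows. When $a'=a$, use one common reward and one common grid vector.

The reward term is maximized at interval endpoints. The sum is separable over successors, and the only constraints linking them are the total masses. Dynamic programming over successors, recording the partial sums of the $k_j$ for both rows, maximizes it in $O(nN^4)$ operations.

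The update is a $\gamma$-contraction, since grid vectors have mass at most one. By (1) and the two approximation bounds, it moves $u^\star$ by at most $(n+2)H/N$. Start from zero and round each update to multiples of $1/N$. After $k$ iterations, the error is at most

$$\gamma^kH+(n+3)H^2/N.$$

Choose $k$ and $N$ so that each term is at most $\varepsilon/8$. Since $\mathcal L^{\rm st}_s(\Pi)=2u^\star_s(N/2)$, the output $2u_s(N/2)+\varepsilon/2$ has the required accuracy.

*Part (iii).* Computing the total variation distance between two product distributions $P,Q$ on $\{0,1\}^d$ is #P-hard (Bhattacharyya et al. 2023). Build layers $0,\ldots,d$ whose states record only the latest bit. Before layer $d$, one action earns 1 and draws the next bit as $P$ does. The recommended action earns 0 and draws it as $Q$ does. States in layer $d$ have a reward in $[0,1]$ and lead to a sink.

In every completion, backward induction shows that optimal values within a layer differ by at most 1, and that the first action is optimal. By the proof of part (i), the maximum in (1) is attained with that action as $a'$. In layer $d$, we have $F(\alpha,\beta)=\max\{\alpha-\beta,0\}$. Unrolling (1) from the root gives the loss

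$$\sum_{i=0}^{d-1}\gamma^i+\gamma^d\sum_{o\in\{0,1\}^d}\max\{P(o)-Q(o),0\}.$$

The last sum is the total variation distance. $\square$

### C.2. The coupled bound

*Proof of Proposition 1.* We extend the soundness argument of Song and Marrero to completions, and then construct a completion that attains the bound.

*Upper bound.* In any completion, the distribution of the next observed state belongs to $\mathcal P_{sa}$. Fixed-point comparison, applied to the maxima and minima of the values over $z$, gives

$$V^-(s)\le\widetilde V(s,z)\le V^+(s),\qquad \widetilde W(s,z)\ge W^-_\Pi(s).$$

Let $\rho(s)=\max_z\{\widetilde V(s,z)-\widetilde W(s,z)\}$. At a maximizing $z$, take an optimal action $a'$ and a worst compliant action $a$. If they coincide, then $\rho(s)\le\gamma\phi^+_{sa}(\rho)$. Otherwise, $\rho(s)\le G^+_{sa'}(V^+)-G^-_{sa}(W^-_\Pi)$. Hence $\rho\le\mathcal H_\Pi\rho$.

Adding and subtracting the value of $a$ followed by optimal choices also gives

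$$\rho(s)\le V^+(s)-G^-_{sa}(V^-)+\gamma\phi^+_{sa}(\rho),$$

so $\rho\le\mathcal D_\Pi\rho$. If $\widetilde g$ is the shared-advantage refinement, fixed-point comparison gives $\rho\le\widetilde g\le g^\Pi$.

*Attainment.* By Song and Marrero (2026, Theorem 3), there are models $M_+,M_-\in\mathcal U$ with $V^\star_{M_+}=V^+$ and $W^\Pi_{M_-}=W^-_\Pi$. Let $Z=\{0,+,-\}$, where $+$ and $-$ never change. At each $(s,0)$, choose a pair $(a',a)$ attaining $(\mathcal H_\Pi g^\Pi)(s)$.

- If $a'=a$, give this action a row $p$ attaining $\phi^+_{sa}(g^\Pi)$, and keep $z=0$.
- If $a'\ne a$, let $a'$ attain $G^+_{sa'}(V^+)$ and set $z=+$. Let $a$ attain $G^-_{sa}(W^-_\Pi)$ and set $z=-$.

Fill in all remaining data arbitrarily. Rectangularity makes these choices one admissible model $M_0$.

Put $\rho_0(s)=\widetilde V(s,0)-\widetilde W(s,0)$. In the second case, $\rho_0(s)\ge g^\Pi(s)$. In the first case, $\rho_0(s)\ge\gamma p^\top\rho_0$ and $g^\Pi(s)=\gamma p^\top g^\Pi$.

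The largest entry of the positive part of $g^\Pi-\rho_0$ is therefore at most $\gamma$ times itself, so it is zero. Combined with the upper bound, this gives $\rho_0=\mathcal L^{\rm un}(\Pi)=\widetilde g=g^\Pi$. $\square$
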